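# Limits of Setup Cost Splitting in Condition-Based Maintenance of Multi-Component Systems: A Tight Factor of Two under Monotone Degradation

Claude

*Autonomous unpublished manuscript*

## Abstract

Component-wise methods for condition-based maintenance split a shared setup cost among independently degrading components and solve one problem per component. The sum of the resulting values is a lower bound on the optimal discounted cost. We ask how much of that cost the best split can recover when the shares may depend on the entire history of degradation noise. Under stochastically monotone degradation, the worst-case answer over all system sizes is exactly one half, whereas fixed shares guarantee only $1/M$ for $M$ components. Under the same assumption, the best split is exact if preventive replacement costs nothing beyond the setup. Without monotonicity, no positive fraction independent of $M$ can be guaranteed.

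For monotone systems, the splits also yield a cost allocation in which no group pays more than twice its stand-alone cost. An exactly stable allocation may not exist: for every $M\ge3$, we construct identical components with increasing failure rate whose optimal cost per component is higher in a system of size $M$ than in one of size $M-1$. The results concern the existence of splits, not their efficient computation.

**Keywords:** Condition-Based Maintenance, Economic Dependence, Lagrangian Relaxation, Cost Allocation

## 1 Introduction

A vessel sent to a wind farm, or a shutdown of a production line, is paid for once regardless of how many components are replaced. This setup cost ties together components that otherwise degrade independently. The resulting condition-based maintenance (CBM) problem is a Markov decision process (MDP) whose size grows exponentially with the number of components. See Nicolai and Dekker (2006) for a review, Zhu and Xiang (2019) for structural results, and Laksman et al. (2020) for bounding procedures.

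One way to separate the components is to distribute the setup cost among them. Atkins and Iyogun (1988) used this idea in inventory control. In maintenance, the component-wise MDP (CW-MDP) of Bansal et al. (2024) charges each of $M$ components the share $C_s/M$ of the setup cost $C_s$. With discount factor $\gamma$, they bound the error in the Q-function by $\gamma(M-1)C_s/(M(1-\gamma))$. This is roughly the cost of a setup in every period, so it gives no relative guarantee. They propose non-uniform shares as future work.

Shares are Lagrange multipliers, as in the relaxation of weakly coupled MDPs (Adelman and Mersereau, 2008), and such multipliers may depend on the history of exogenous information (Brown and Zhang, 2022). The closest worst-case results we know concern deterministic joint replenishment. Its linear relaxation has an integrality gap of at most $1.8$ (Levi et al., 2008), improved to $1.791$ (Bienkowski et al., 2014). With hard deadlines only, Bienkowski et al. (2015) placed the gap between $1.245$ and $1.574$. The roundings behind these upper bounds use knowledge of future demands, which a maintenance policy lacks.

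Distributing the cost also matters when components have different owners. Stable allocations exist for deterministic joint replenishment under power-of-two policies (Anily and Haviv, 2007). They have also been studied for maintenance jobs with prescribed frequencies (*Cost allocation in maintenance clustering*, 2025). Neither model includes random degradation.

In this work, we determine the best fraction of the optimal cost that splitting can guarantee, allowing each share to react to the degradation noise of the whole system.

| Shares | Degradation | Best guaranteed fraction |
|---|---|---|
| Fixed, or based on a component's own noise | Monotone or general | $1/M$ |
| Based on all past noise | Monotone | $1/2$, over all $M$ |
| Based on all past noise | Monotone, zero preventive replacement cost | $1$ |
| Based on all past noise | General | No positive constant, over all $M$ |

The positive results adapt a rounding of Levi et al. (2008). The main construction shows that one half cannot be improved, so the stochastic gap exceeds the deterministic bounds above. A second construction shows that a shared setup cost need not produce economies of scale, even for identical components that are maintained optimally.

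Section 2 states the model. Section 3 defines adaptive splits and proves their guarantee, and Section 4 establishes their limits. Section 5 treats cost allocation and economies of scale. Section 6 concludes.

## 2 Problem Formulation

We use the model of Bansal et al. (2024), written with costs instead of rewards. Component $i\in[M]=\{1,\dots,M\}$ has states $1,\dots,L_i$, where $1$ is new and $L_i$ is failed. In each period $t=0,1,\dots$, we observe all states and replace a set of components that includes every failed one. Replacement immediately installs a new *unit* in state $1$. The components then move independently according to transition probabilities $P_i(s,s')$, $s<L_i$.

A preventive replacement costs $C_m\ge0$, and a corrective one costs $C_b=C_m+\Delta$ with $\Delta\ge0$. Each period with at least one replacement incurs the setup cost $C_s\ge0$.

Fix the initial states and $\gamma\in(0,1)$. For $S\subseteq[M]$, let $c(S)$ be the minimum expected discounted cost of maintaining only the components in $S$, and let $c^*=c([M])$. A deterministic stationary policy attains this minimum. It cannot be lowered by randomization, or by extra information that leaves the conditional transition law unchanged (Puterman, 2014).

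A component is **monotone** if

$$\sum_{s'\ge k}P_i(s,s')\quad\text{is nondecreasing in } s<L_i \text{ for every }k. \tag{1}$$

This is the usual condition of Derman (1963). It holds, for example, in the bearing case study of Bansal et al. (2024). A system is monotone if all its components are. In every counterexample below, the components start new, never improve without replacement, and have common costs with $C_m<C_b$.

## 3 Component-Wise Bounds from Splitting the Setup Cost

### 3.1 Adaptive Splits

For the component problems to separate, one component's share must not depend on another's actions. It may, however, depend on the randomness that drives degradation.

A **noise model** is a family of independent random maps $\Phi_{i,t}$, $i\in[M]$, $t\ge1$, such that

$$\mathbb P(\Phi_{i,t}(s)=s')=P_i(s,s').$$

A unit left in state $s$ in period $t-1$ is found in state $\Phi_{i,t}(s)$ in period $t$. A process is *adapted* if its value at $t$ is a function of all the maps up to time $t$. A **split** is an adapted process $w$ with

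$$w_{i,t}\ge0,\qquad \sum_i w_{i,t}\le C_s. \tag{2}$$

Given $w$, component $i$ chooses its own feasible, adapted set $\mathcal R_i$ of replacement times. Its value is

$$v_i(w)=\inf_{\mathcal R_i}\mathbb E\sum_{t\in\mathcal R_i}\gamma^t\big(C_m+w_{i,t}+\Delta\mathbf 1\{i\text{ is failed at }t\}\big). \tag{3}$$

For $w_{i,t}=C_s/M$, this is the CW-MDP value with its sign reversed, because the CW-MDP action of paying without replacing is dominated. Let $\Lambda$ be the supremum of $\sum_iv_i(w)$ over all noise models and splits.

**Result 1.** *Every split satisfies $\sum_{i\in S}v_i(w)\le c(S)$ for all $S\subseteq[M]$. In particular, $\Lambda\le c^*$.*

*Proof:* Use the replacement times of an optimal policy for $S$ in (3). By (2), the shares paid at each setup total at most $C_s$. □

Call a split *local* if $w_{i,t}$ depends only on $t$ and the maps of component $i$. This includes all fixed non-uniform shares. In the worst case, local splits do not improve on the even one.

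**Result 2.** *In every system, the even split gives $\sum_iv_i\ge c^*/M$. For every $M$ and $\varepsilon>0$, there are $M$ identical monotone components for which no local split gives more than $(1/M+\varepsilon)c^*$.*

*Proof:* The even split has $v_i\ge c(\{i\})/M$, and $\sum_ic(\{i\})\ge c^*$.

For the second claim, take two-state components that fail with probability $p$ per period. Then

$$c^*=\frac{\gamma}{1-\gamma}\big[(1-(1-p)^M)C_s+MpC_b\big].$$

By independence, the largest possible values of the local shares in a period occur together with positive probability. They therefore sum to at most $C_s$. Replacing only at failure gives $\sum_iv_i\le\frac{\gamma}{1-\gamma}p(C_s+MC_b)$. Let $p\to0$ and $C_b/C_s\to0$. □

### 3.2 A Covering Formulation for Monotone Components

For a monotone system, take independent uniform variables $U_{i,t}$ on $(0,1)$ and set

$$\Phi_{i,t}(s)=\min\Big\{k:\sum_{s'\le k}P_i(s,s')\ge U_{i,t}\Big\},\qquad \Phi_{i,t}(L_i)=L_i.$$

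These maps are nondecreasing by (1). Hence, under the same noise, a unit installed later is never in a worse state than one installed earlier.

Regard the initial unit as installed at time $-1$. Let $u_{i,t}$ be the largest $u\in\{-1,\dots,t-1\}$ such that a unit installed at $u$ and left alone would be failed at $t$. This is an adapted quantity. When no such $u$ exists, we omit the corresponding terms and constraints below.

The ordering of units has two consequences:

- A schedule $\mathcal R_i$ is feasible exactly when it meets every interval $(u_{i,t},t]$.
- Under a feasible schedule, component $i$ is failed at $t$ exactly when $\mathcal R_i$ misses $(u_{i,t},t)$.

These are random versions of the covering constraints in Almgren et al. (2012).

Write $x_i(I)=\sum_{t\in I}x_{i,t}$. Let $\mathcal X$ be the set of adapted processes $x_{i,t}\in[0,1]$ satisfying $x_i((u_{i,t},t])\ge1$. Define

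$$\mathcal L(x,w)=\mathbb E\sum_{t,i}\gamma^t\Big[(C_m+w_{i,t})x_{i,t}+\Delta\big(1-x_i((u_{i,t},t))\big)^+\Big].$$

With $y_t=\max_ix_{i,t}$, its maximum over splits is

$$F(x)=\mathbb E\sum_t\gamma^t\Big[C_sy_t+C_m\sum_ix_{i,t}+\Delta\sum_i\big(1-x_i((u_{i,t},t))\big)^+\Big]. \tag{4}$$

**Result 3.** *For a monotone system with this noise model, some split satisfies $\sum_iv_i(w)\ge\min_{x\in\mathcal X}F(x)$.*

*Proof:* Indicators of feasible schedules belong to $\mathcal X$, and $\mathcal L$ gives their total cost in (3). Thus $\sum_iv_i(w)\ge\min_x\mathcal L(x,w)$.

There are finitely many noise histories of each length. The set $\mathcal X$ and the set of splits are therefore nonempty compact convex subsets of countable products of intervals. The series defining $\mathcal L$ converges uniformly, so $\mathcal L$ is continuous. It is convex in $x$ and affine in $w$. Under these conditions, the minimax theorem (Sion, 1958) gives $\max_w\min_x\mathcal L=\min_x\max_w\mathcal L=\min_xF$. □

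### 3.3 Guarantee of the Best Split

Algorithm 1 turns $x\in\mathcal X$ into a system-level policy. It is the one-sided random-shift rounding of Levi et al. (2008), and our estimate of the failure cost is a variant of the analysis in Bienkowski et al. (2014). This rounding suits maintenance because it only postpones requests. It needs no future information, and postponement does not increase the discounted cost $C_m$ of a request.

**Algorithm 1: Rounding with parameter $\theta\in(0,1)$**

1. Draw $\xi,\xi'$ uniformly from $[0,1)$, independently of each other and of the noise.
2. In period $t$, compute $Y_t=\sum_{u\le t}y_u$ and $X_{i,t}=\sum_{u\le t}x_{i,u}$, with $Y_{-1}=X_{i,-1}=0$.
3. Component $i$ issues a *request* if $(X_{i,t-1},X_{i,t}]$ meets $(1-\theta)(\xi'+\mathbb Z)$.
4. A *visit* occurs if $(Y_{t-1},Y_t]$ meets $\theta(\xi+\mathbb Z)$. At a visit, replace all components with pending requests and clear those requests.

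Let $c^*_\theta$ be the optimal cost when $(C_s,C_m,\Delta)$ is changed to $(\theta C_s,(1-\theta)C_m,\theta\Delta)$.

**Proposition 1.** *For every monotone system and initial state, there are a noise model and a split such that $\sum_iv_i(w)\ge c^*_\theta$ for all $\theta\in(0,1)$. In particular,*

$$\tfrac12c^*\le\sum_iv_i(w)\le c^*, \tag{5}$$

*and $\sum_iv_i(w)=c^*$ when $C_m=0$.*

*Proof:* Apply Algorithm 1 to a minimizer of $F$, and condition on the noise. In period $t$, a visit has probability at most $y_t/\theta$, and a request by $i$ has probability at most $x_{i,t}/(1-\theta)$. Each replacement can be charged to a distinct request made no later.

We claim that for every interval $I$ of periods,

$$\mathbb P(i\text{ is not replaced in }I)\le\frac{(1-x_i(I))^+}{\theta}. \tag{6}$$

This is trivial if $x_i(I)<1-\theta$. Otherwise, write $I=[a,b]$. The interval $(X_{i,a-1},X_{i,a-1}+1-\theta]$ contains a point of the request grid. That point produces a request in a period $t\in I$ for which

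$$Y_b-Y_{t-1}\ge X_{i,b}-X_{i,t-1}>x_i(I)-1+\theta.$$

Given $\xi'$, a visit occurs in $[t,b]$ with probability at least $\min\{1,(x_i(I)-1+\theta)/\theta\}$. This proves (6).

By (6), every interval $(u_{i,t},t]$ contains a replacement almost surely, so the policy is feasible. Applying (6) to $(u_{i,t},t)$ bounds its failure probabilities. Its setup costs, its costs $C_m$, and its surcharges $\Delta$ are therefore at most $1/\theta$, $1/(1-\theta)$, and $1/\theta$ times the corresponding terms of (4).

Hence $c^*_\theta\le\min F$, and Result 3 supplies the split. Taking $\theta=1/2$ and using Result 1 gives (5). If $C_m=0$, then $c^*_\theta=\theta c^*$, and we let $\theta\to1$. □

## 4 Limits of Adaptive Splitting

We now bound $\Lambda$ from above, simultaneously for all noise models. The idea is that a component can randomize the phase of its replacement schedule. A shock then leads to a random failure date, so the split cannot concentrate its charge on the right period. The actual system must still meet every failure date that occurs.

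### 4.1 Systems with Rare Shocks

In a *shock component* with parameters $(H,d,p)$, each working state has a regular successor, which is reached with probability at least $1-p$. Any other move is a shock. A new unit with no shocks fails at age $H$. A unit with exactly one shock, in the step starting at age $a\in\{0,\dots,H-1\}$, fails at age $a+d(a)$.

Fix an integer $n\ge2$ and $J$ types of shock components with fixed state spaces. Type $j$ has parameters $(H_j,d_j,p)$, where $d_j$ takes no value more than $H_j/n$ times. For a large integer $N$, use $M_j=\nu_jN$ components of type $j$, and set

$$p=\lambda/N,\qquad C_s=n,\qquad C_m=\alpha/N,\qquad C_b=(1+1/n)C_m. \tag{7}$$

The positive constants $\nu_j,\lambda,\alpha$ do not depend on $N$.

**Result 4.** *These systems satisfy*

$$\limsup_{N\to\infty}\,\limsup_{\gamma\to1}\,(1-\gamma)\Lambda\le1+\frac{n}{\min_jH_j}+\Big(1+\frac1n\Big)\sum_j\frac{\alpha\nu_j}{H_j}. \tag{8}$$

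*Proof:* Fix any noise model and split. Let a component $i$ of type $j$ choose a uniform residue modulo $H_j$. It is replaced in all periods with that residue, and also at failures. Let $x_{i,t}$ be its probability of replacement at $t$, given the noise. Averaging over residues and using (2), we obtain

$$\sum_iv_i(w)\le\mathbb E\sum_t\gamma^t\Big[C_s\max_ix_{i,t}+C_b\sum_ix_{i,t}\Big]. \tag{9}$$

Call period $v$ *irregular* for $i$ if $\Phi_{i,v}$ gives a shock at some state. This has probability at most $L_ip=O(1/N)$, independently across periods. For $t\ge H_j$, consider the window $(t-H_j,t]$.

If the window has no irregular period, then $x_{i,t}=1/H_j$.

Suppose it has exactly one, say $v$. An unscheduled replacement at $t$ must then remove the unit installed at the last scheduled time $u$, and it requires $d_j(v-1-u)=t-v+1$. At most $H_j/n$ residues satisfy this equation. Hence $x_{i,t}\le1/H_j+1/n$.

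The probability that some component has two irregular periods in its window is $O(N)\cdot O(N^{-2})$. Therefore, for $t\ge\max_jH_j$,

$$\mathbb E\max_ix_{i,t}\le\frac1n+\frac1{\min_jH_j}+O(1/N),\qquad \mathbb Ex_{i,t}\le\frac1{H_j}+O(1/N).$$

These estimates are uniform in $t$ and in the noise model. Substitute them into (9). After multiplication by $1-\gamma$, the first $\max_jH_j$ periods contribute nothing in the limit. □

We will bound $c^*$ from below as follows. Partition time into blocks of length $B$. If every policy has expected average cost at least $g\ge0$ in each block, then

$$(1-\gamma)c^*\ge\frac{(1-\gamma)B\gamma^B}{1-\gamma^B}\,g\ge\gamma^Bg. \tag{10}$$

### 4.2 Monotone Systems

**Proposition 2.** *For every $\varepsilon>0$, there is a monotone system with $c^*>0$ and $\Lambda\le(1/2+\varepsilon)c^*$.*

In the construction, a shock divides the remaining life by a large factor. A policy can space its setups widely only by keeping almost all units young. We use many time scales so that synchronizing the units does not avoid this tradeoff.

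*Proof:* Let $J=R=n^2$, $B_j=R^{2j}$, and $\tau_j=R^{2j+1}$. The state of a type-$j$ unit is its remaining life $\ell\in\{0,\dots,n\tau_j\}$, where $n\tau_j$ is new and $0$ is failed. Its transitions are

$$\ell\longmapsto\begin{cases}\ell-1&\text{with probability }1-p,\\ \lceil\ell/\tau_j\rceil-1&\text{with probability }p.\end{cases}$$

Both maps preserve order, so the component is monotone. It is a shock component with $H_j=n\tau_j$ and $d_j(a)=\lceil(H_j-a)/\tau_j\rceil$. Each value of $d_j$ occurs $H_j/n$ times. In (7), take $\nu_j=\tau_j$, $\lambda=1$, and $\alpha=n/J$. The right side of (8) is then

$$2+1/n+R^{-3}. \tag{11}$$

Now fix any policy. Call $\lceil\ell/\tau_j\rceil$ the *level* of a type-$j$ unit. After the decision in period $t$, let $k_t\in\{1,\dots,n\}$ be the smallest $k$ such that, for some $j$, at least $M_j/R$ units of type $j$ have level at most $k$.

For $j=1,\dots,J+1$, partition time into consecutive *$j$-blocks* of length $B_j$. Let $\kappa_j(t)$ be the maximum of $k_u$ over the $j$-block containing $t$. The partitions are nested, so

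$$1\le\kappa_1(t)\le\dots\le\kappa_{J+1}(t)\le n. \tag{12}$$

Fix a $(J+1)$-block, and write $\langle\cdot\rangle$ for the average over its periods.

*Setup cost.* Call $t$ *missed* if there is no setup in $(t,t+k_t]$. If any unit of level at most $k_t$ takes the second transition from period $t$, it must be replaced in that interval. Thus $t$ is missed with probability at most

$$\max_j(1-p)^{M_j/R}\le e^{-R^2}.$$

A $1$-block with no missed period contains at least $\lfloor(B_1-1)/\kappa_1\rfloor\ge B_1/\kappa_1-1$ setups. The expected setup cost per period is therefore at least

$$\mathbb E\Big\langle\frac n{\kappa_1}\Big\rangle-\frac n{R^2}-nR^2e^{-R^2}\ge\mathbb E\Big\langle\frac n{\kappa_1}\Big\rangle-\frac{2n}R. \tag{13}$$

*Replacement cost.* Fix a type $j$ and a $(j+1)$-block on which $\kappa_{j+1}=\kappa$. Put $b=n+1-\kappa$. Of the $R^2$ constituent $j$-blocks, suppose that $g$ have $\kappa_j=\kappa$. In each of these, choose a period with $k_t=\kappa$.

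In each chosen period, at least $(1-1/R)M_j$ units of type $j$ have level at least $\kappa$, and hence age less than $b\tau_j=bRB_j$. A single unit can have such an age in at most $bR+1$ of the $j$-blocks. If $A$ is the number of type-$j$ replacements in the $(j+1)$-block, it follows that

$$(A+M_j)(bR+1)\ge g(1-1/R)M_j.$$

Since $b\ge1$ and $g\le R^2$, this gives $A\ge M_j(g/(bR)-3)$. The corresponding cost per period satisfies

$$\frac{C_mA}{B_{j+1}}\ge\frac nJ\Big(\frac g{bR^2}-\frac3R\Big).$$

The term $g/(bR^2)$ is the average over this block of $\mathbf 1\{\kappa_j=\kappa_{j+1}\}/(n+1-\kappa_j)$. By (12), in every period $\kappa_j\ge\kappa_1$, and $\kappa_j=\kappa_{j+1}$ holds for at least $J-n$ indices $j$. Summing over types shows that the replacement cost per period is at least

$$\Big(1-\frac nJ\Big)\Big\langle\frac n{n+1-\kappa_1}\Big\rangle-\frac{3n}R. \tag{14}$$

Finally, $1/k+1/(n+1-k)\ge4/(n+1)$ for $1\le k\le n$. Combining (10), (13), and (14), we get

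$$\liminf_{\gamma\to1}(1-\gamma)c^*\ge\frac{4(n-1)}{n+1}-\frac5n.$$

This tends to $4$ as $n\to\infty$, while (11) tends to $2$. Choose $n$ large, then $N$ large, and then $\gamma$ close to $1$. □

Since $\min F\le\Lambda$, the proofs of Propositions 1 and 2 also show that the worst-case integrality gap of the covering relaxation (4) is exactly $2$.

### 4.3 Systems without Monotonicity

The guarantee can fail without (1), even when components only deteriorate.

**Proposition 3.** *For every $\varepsilon>0$, there is a system with $P_i(s,s')=0$ for $s'\le s$ in which $c^*>0$ and $\Lambda\le\varepsilon c^*$.*

*Proof:* The reciprocals of the primes have a divergent sum. We can therefore choose distinct primes $q_1,\dots,q_J\ge n$ with $\prod_j(1-1/q_j)\le1/2$. Let $Q=\prod_jq_j$ and $H_j=2nQJ$.

A type-$j$ unit ages deterministically, except that in each period, with probability $p$, it moves from age $a$ to countdown state $a\bmod q_j$. The countdown decreases by one per period, and $0$ is failure. Listing the ages first and then the decreasing countdown gives the required order of states. Here $d_j(a)=1+(a\bmod q_j)$, which takes each value $H_j/q_j$ times. Take $\nu_j=1$, $\lambda=2Q$, and $\alpha=nQ$. The right side of (8) is at most $3$.

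Fix a policy and a block of $2Q$ periods. Call a period *critical* if, after the decision, at least $N/(2Q)$ units are in age states with $d_j=1$. Given the history up to a critical period, a setup follows in the next period with probability at least $1-e^{-1}>1/2$. Let $W$ count the critical periods in the first half of the block. The expected setup cost in the block is at least $(n/2)\mathbb EW$.

If at least half the components of some type are replaced in the block, the replacement cost is at least $nQ/2$.

Otherwise, each type has at least $N/2$ units that remain throughout the block. None of these is in countdown during the first half, and at least $N/(2Q)$ of them have the same age modulo $q_j$. So, for each $j$, one residue class modulo $q_j$ is critical throughout the first half. The Chinese remainder theorem gives $W\ge Q/2$.

In both cases, the replacement cost plus $nW/2$ is at least $nQ/4$. The expected cost per period is thus at least $n/8$. Apply (10) and Result 4 with $n>24/\varepsilon$. □

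## 5 Cost Allocation and Economies of Scale

### 5.1 Approximately Stable Allocations

Suppose each component has its own owner. An *allocation* is a vector $a$ with $\sum_ia_i=c^*$. It lies in the *core* if $\sum_{i\in S}a_i\le c(S)$ for every $S$, so that no group prefers, at time $0$, to operate separately. We obtain allocations from dual prices, following Owen (1975) and Goemans and Skutella (2004).

**Proposition 4.** *Every monotone system has a nonnegative allocation with $\sum_{i\in S}a_i\le2c(S)$ for all $S$. If also $C_m=0$, its core is nonempty.*

*Proof:* The case $c^*=0$ is trivial. Otherwise, take the split of Proposition 1 and put $a_i=v_i(w)c^*/\sum_kv_k(w)$. The scaling factor is at most $2$, and it equals $1$ when $C_m=0$. Apply Result 1. □

### 5.2 Homogeneous Component Systems

For identical components that start new, let $c_k$ be the optimal cost of $k$ components. Summing the core inequalities over all groups of size $M-1$ shows that a nonempty core requires

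$$\frac{c_M}M\le\frac{c_{M-1}}{M-1}. \tag{15}$$

By Proposition 4, (15) holds for monotone components with $C_m=0$. One might expect it to hold in general, since a larger system shares each setup more widely. It does not.

**Proposition 5.** *For every $M\ge3$, there are identical monotone components, with a three-point lifetime distribution of increasing failure rate, for which*

$$\frac{c_M}M>\frac{c_{M-1}}{M-1}.$$

*For this system, the core is empty and no split is exact.*

We use nearly deterministic lifetimes. When replacements are synchronized, an early failure of any component shortens the life of all of them, so the loss is quadratic in the system size. The difficulty is to show that no policy escapes this loss cheaply by letting components drift apart. A potential function handles this step.

Put

$$m=M-1,\qquad\eta=M^{-3},\qquad\mu=1+\eta,\qquad K=Mm\mu-\eta.$$

Let $\zeta$ equal $2$ with probability $\eta$ and $1$ otherwise, so that $\mathbb E\zeta=\mu$. Define $\Gamma=2K+M\mu+\eta(1-1/M)$. Direct calculation gives

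$$\frac Mm(K+m^2\mu)=2K+M\mu+\eta\Big(1-\frac1m\Big)<\Gamma. \tag{16}$$

For $x\in\mathbb Z_{\ge0}^M$, let $|x|$ be the sum of its coordinates and $\#x$ the number of distinct values among them. With $\mathbf e_i$ the $i$th unit vector, write

$$\mathcal DG(x)=\sum_i\mathbb E\big[G(x+\zeta\mathbf e_i)-G(x)\big].$$

**Result 5.** *There are a coordinatewise nondecreasing function $G$ and a constant $G_0$ such that $G(0)=0$ and, for every $x$,*

$$G(x)\le|x|+G_0,\qquad K\,\#x+\mathcal DG(x)\ge\Gamma. \tag{17}$$

*Proof:* Set $\delta_1=0$ and $\delta_k=\min\{1,\eta(3/2)^{k-2}\}$ for $k\ge2$. The function $\phi(D)=\sum_{k=1}^D(1-\delta_k)$ is bounded and has increments in $[0,1]$. Let $b_0=2+\sup\phi$, and define $\chi$ by

$$\chi(0)=0,\qquad\chi'(u)=\min\Big\{1,\Big(1-\frac{u-b_0}{6M}\Big)^+\Big\}.$$

Thus $\chi$ is nondecreasing, concave, bounded above, and equal to the identity up to $b_0$. Order the coordinates as $x_{(1)}\ge\dots\ge x_{(M)}$, and put

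$$z=x_{(2)}+\phi(x_{(1)}-x_{(2)}),\qquad G(x)=x_{(1)}+\sum_{j=2}^M\big[x_{(j)}+\chi(z-x_{(j)})\big].$$

The quantity $z$ is nondecreasing in $x$, and $u+\chi(z-u)$ is nondecreasing in both $u$ and $z$. Hence $G$ is nondecreasing. Also, $G(0)=0$ and $G(x)\le|x|+m\sup\chi$.

We verify the second inequality in (17) in four cases. In the first two, every argument of $\chi$ is at most $b_0$ before and after a jump, so $G=x_{(1)}+mz$.

*Case 1: all coordinates are equal.* Since $\mathbb E\phi(\zeta)=\mu-\eta^2$,

$$K+\mathcal DG=K+M\big(\mu+m(\mu-\eta^2)\big)=2K+M\mu+\eta(1-Mm\eta)\ge\Gamma.$$

*Case 2: one coordinate leads $m$ equal coordinates by $D\ge1$.* The leader contributes $M\mu-m(\delta_{D+1}+\eta\delta_{D+2})$ to $\mathcal DG$. If $D\ge2$, each follower contributes $m(\delta_D+\eta\delta_{D-1})$. Therefore

$$\mathcal DG-M\mu\ge\delta_D\,m\Big(m-\frac32-\frac{9\eta}4\Big)\ge\eta\Big(1-\frac1M\Big).$$

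The last step holds because $\delta_D\ge\eta$, and its multiplier is $5/6$ for $M=3$ and exceeds $1$ for $M\ge4$.

If $D=1$, a follower's jump increases $G$ by $0$ when $\zeta=1$ and by $M$ when $\zeta=2$. Thus $\mathcal DG-M\mu=m\eta(M-1-3\eta/2)\ge\eta$. In both subcases, $2K+\mathcal DG\ge\Gamma$.

*Case 3: $j\ge2$ equal coordinates lead $M-j\ge1$ equal coordinates by $D\ge1$.* Since $\phi(\zeta)\ge1$, a leader's jump increases $G$ by at least $\zeta+1+(M-j)\chi'(D+1)$. A follower's jump increases $G$ by at least $\zeta(1-\chi'(D-2))$. For $D\ge2$, this holds because the top two coordinates are unchanged. For $D=1$, the asserted bound is zero. Using $j\ge2\ge\mu$ and $\chi'(D-2)-\chi'(D+1)\le1/(2M)$, we obtain

$$\mathcal DG\ge j\mu+2+(M-j)\mu\Big(1-\frac1{2M}\Big)\ge M\mu+1.$$

Hence $2K+\mathcal DG\ge\Gamma$.

*Case 4: $\#x\ge3$.* Here $\mathcal DG\ge0$ and $3K\ge\Gamma$. □

*Proof of Proposition 5:* Let $\epsilon>0$ be small and $n$ large. Lifetimes are independent copies of $n-Z$, where $Z=0$ with probability $1-\epsilon$ and otherwise $Z$ is distributed as $\zeta$. The nonzero failure rates, at ages $n-2$, $n-1$, and $n$, are

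$$\epsilon\eta\le\frac{\epsilon(1-\eta)}{1-\epsilon\eta}\le1.$$

With age as the working state, the component is therefore monotone. Set

$$\beta=1-\epsilon^2,\qquad\gamma=\beta^{1/n},\qquad C_s=K,\qquad C_m=\epsilon/\log(1/\gamma).$$

We first take $C_b=C_m$. Put $\bar c_k=c_k-kC_m\beta/(1-\beta)$. It suffices to prove $\bar c_M/M>\bar c_m/m$.

Let $n-Z_{i,k}$ be the lifetime of the $k$th unit of component $i$, and let $t_{i,k}$ be its removal time. Define the earliness $x_{i,k}=kn-t_{i,k}$, with $x_{i,0}=0$. Write $x_k$ and $Z_k$ for the corresponding vectors. Feasibility gives

$$x_k\ge x_{k-1}+Z_k. \tag{18}$$

*Upper bound for $m$ components.* Replace all components at each failure. Their common earliness is $h_k=\sum_{l\le k}\max_iZ_{i,l}$, which satisfies $h_k\le2k$ and $\mathbb Eh_k\le km\epsilon\mu$. Hence

$$\bar c_m\le\mathbb E\sum_{k\ge1}\beta^k\big[K\gamma^{-h_k}+mC_m(\gamma^{-h_k}-1)\big].$$

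For $n\ge4$, the $k$th summand is at most $\beta^{k/2}(K+2m\epsilon k)$. Dominated convergence gives

$$\limsup_{n\to\infty}\bar c_m\le\sum_{k\ge1}\beta^k(K+m^2\mu\epsilon^2k)=\frac\beta{1-\beta}(K+m^2\mu). \tag{19}$$

*Lower bound for $M$ components.* Fix an optimal deterministic policy. The events $E_k=\{\max_ix_{i,k}<n-2\}$ decrease with $k$. On $E_k$, all $k$th removals occur in $((k-1)n,kn]$ and require $\#x_k$ setups there. Using $\gamma^{-x}\ge1+x\log(1/\gamma)$, we obtain

$$\bar c_M\ge\mathbb E\sum_{k\ge1}\beta^k\big[K\,\#x_k\,\mathbf 1_{E_k}+\epsilon|x_k|\big]. \tag{20}$$

On $E_k$, no unit with index greater than $k$ reaches age $n-2$ by time $kn$. Changing the lifetimes of those units therefore leaves the trajectory up to $kn$ unchanged. Consequently, $E_k$ and $x_k\mathbf 1_{E_k}$ are determined by $Z_1,\dots,Z_k$.

Define $\tilde x_0=0$. Set $\tilde x_k=x_k$ on $E_k$, and $\tilde x_k=\tilde x_{k-1}+Z_k$ otherwise. Then $\tilde x$ satisfies (18), $\tilde x_k\le x_k$, and $\tilde x_k$ is independent of $Z_{k+1}$. Outside $E_k$, we have $\#\tilde x_k\le M\le M|x_k|/(n-2)$. For large $n$, (20) thus implies

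$$\bar c_M\ge\Big(1-\frac{KM}{\epsilon(n-2)}\Big)\mathbb E\sum_{k\ge1}\beta^k\big[K\,\#\tilde x_k+\epsilon|\tilde x_k|\big]. \tag{21}$$

Since $G$ is nondecreasing, we may retain only the outcomes in which $Z_k$ has exactly one nonzero coordinate. This gives

$$\mathbb E[G(\tilde x_k)-G(\tilde x_{k-1})]\ge\epsilon(1-\epsilon)^m\,\mathbb E\,\mathcal DG(\tilde x_{k-1}).$$

Summing these nonnegative increments and using $1-\beta=\epsilon^2$, we get

$$\epsilon\sum_{k\ge1}\beta^k\mathbb EG(\tilde x_k)=\frac1\epsilon\sum_{k\ge1}\beta^k\mathbb E[G(\tilde x_k)-G(\tilde x_{k-1})]\ge\beta(1-\epsilon)^m\sum_{k\ge1}\beta^k\mathbb E\,\mathcal DG(\tilde x_k).$$

Together with (17) and (21), this yields

$$\liminf_{n\to\infty}\bar c_M\ge\frac\beta{1-\beta}\big[\beta(1-\epsilon)^m\Gamma-\epsilon G_0\big]. \tag{22}$$

The bracket tends to $\Gamma$ as $\epsilon\to0$. By (16), (19), and (22), choosing $\epsilon$ small and then $n$ large gives $\bar c_M/M>\bar c_m/m$. Optimal costs are continuous in $C_b$, so the strict inequality persists for some $C_b>C_m$.

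The core is empty because (15) fails. An exact split would give a core allocation by Result 1, so none exists. □

## 6 Conclusion

In this work, we determined how well a shared setup cost can be distributed among component-wise problems. In the worst case, fixed non-uniform shares do no better than the even split. Shares that react to the whole noise history recover half the optimal cost of every monotone system, and this constant is best possible. Without monotonicity, no positive constant is guaranteed. We also showed that the optimal cost per component can rise when an identical monotone component is added.

The split in Proposition 1 comes from a minimax argument over all noise histories. We give no efficient algorithm for it, and our bounds do not describe the performance of the CW-MDP action selection rule. The counterexamples use extreme parameters, and the increase proved in Proposition 5 is small. Open questions include whether a compactly described split attains one half, how large the diseconomy can be, and whether the factor $2$ for allocations in Proposition 4 can be improved.

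## 7 Data Availability Statement

This study uses no data or numerical experiments.
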